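# Influence-based Decision Tree Learning Without a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

InfCART is a greedy tree learner that cuts each cell so as to remove as much Influence as possible. It avoids the zero-gain obstacle of CART, but its existing error bound concerns targets that are constant on a grid, where the grid already limits the tree. This paper removes the grid and asks how large a tree the splitting rule builds by itself. We determine the exact worst-case orders of its depth and size for $\alpha$-Hölder targets on $[0,1]^d$, for every $\alpha>0$ and every $d$. The upper bounds require neither additivity nor independent features. Pruned InfCART has the same worst-case order of size as optimal trees if and only if $\alpha\ge d+1/(2\alpha+1)$. On Lipschitz targets, squared error $\varepsilon^2$ costs $\Theta(\varepsilon^{-(2d-2/3)})$ leaves instead of $\Theta(\varepsilon^{-d})$, and the error at depth $K$ is $\Theta(K^{-3/2})$. As an application, ordinary CART with a gain threshold attains the rate $(\log n/n)^{2/(d+2)}$ on every additive target of smoothness $\alpha\ge d+1$ with independent features, without a sufficient-impurity-decrease condition.

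**Keywords** Decision tree · Influence · Greedy approximation · Hölder smoothness · Statistical learning theory

## 1 Introduction

Decision trees are usually grown from the top down. CART (Breiman et al., 1984) cuts each cell along the feature and threshold that most reduce its impurity. This rule sees one feature at a time, so on a target such as XOR every cut has zero gain.

Zheng et al. (2023, 2026) addressed this obstacle with InfCART, which computes the gain separately on each axis-parallel line and then averages over the lines. Their learner GridCART applies this rule to a histogram. For a target on a grid with $N$ intervals per feature, they bound the fitting error at depth $K$ by $\mathcal O(N^3/K)$. However, any rule that keeps cutting along grid lines reproduces such a target by depth $d(N-1)$. The bound therefore does not tell us whether Influence selects good cuts.

We ask the following question. *If the grid is removed and InfCART may cut anywhere, does it build trees as small as the best trees?* In the worst case over a Hölder class, it does so exactly when the smoothness exceeds the dimension by a small explicit margin. Our contributions are as follows.

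1. We determine the worst-case number of leaves that InfCART needs to reach a given error. It has the optimal order if and only if $\alpha\ge d+1/(2\alpha+1)$. Below this threshold, no stopping rule, growth order, or pruning removes the loss.
2. We show that the worst-case error at depth $K$ has order $K^{-\alpha(2\alpha+1)/(\alpha+1)}$. We also determine the error when growth stops at a gain threshold, where a second transition occurs at $\alpha=d+1$.
3. We transfer these results to trees learned from data. In particular, we obtain the exact worst-case rate of thresholded CART on smooth additive models with independent features.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 compares the Influence of a feature with the gain of a single cut. Section 5 presents the main results, and Section 6 applies them to learning from data. Sections 7 and 8 give limitations and conclusions. The appendices contain the proofs.

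## 2 Related Work

**Influence-based tree learning:** Blanc et al. (2020) bounded the size of trees that query the most influential variable of a Boolean function, and Soltani Moakhar et al. (2026) treated product distributions on binary features. One query removes all the Influence of a binary feature. A cut on a real-valued feature may remove very little of it, and this difference drives our results. We use the regression criterion of Zheng et al. (2026, Section 7.2). The total-Influence potential comes from these works, and its combination with the Efron–Stein inequality follows Zheng et al. (2026).

**Convergence of greedy trees:** For additive targets of bounded variation, Klusowski and Tian (2024) proved an $\mathcal O(1/K)$ excess training error and an $\mathcal O(1/\log n)$ risk for CART under arbitrary feature distributions. An earlier arXiv version of their paper also discusses univariate targets with bounded higher derivatives. Polynomial rates are known under the sufficient-impurity-decrease (SID) condition, which requires every cell to have a cut that removes a fixed fraction of its variance (Chi et al., 2022; Mazumder & Wang, 2023).

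The closest analysis is that of Xu et al. (2026), who study CART with a gain threshold under SID and Hölder exponents at most one. They bound the width of the children of a nearly optimal cut in one dimension, and assume a related property in higher dimensions. Our Lemma 4 is a bound of this kind for InfCART, in every dimension and at every smoothness, without SID. We follow their use of concentration for the square root of the gain.

**Optimality and failure of greedy refinement:** Mirebeau and Cohen (2012) proved that greedy bisection of triangles is rate-optimal for convex functions. Tan et al. (2022) showed that honest leaf-averaging trees cannot beat $n^{-2/(d+2)}$ even on linear targets. Our lower bound combines two familiar effects: variance-based rules favor end cuts (Breiman et al., 1984), and binary segmentation can overlook nearby changes that cancel (Fryzlewicz, 2014). To our knowledge, the exact exponents and the smoothness threshold obtained here are new.

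## 3 Preliminaries

**Setting:** Let $\mathrm X$ have density $p$ on $\mathcal X=[0,1]^d$, and let $f:\mathcal X\to\mathbb R$ be the target. For a box $t$, let $\ell_k(t)$ be the length of its $k$-th side, and write

$$p_t=\Pr[\mathrm X\in t],\qquad V(t)=\operatorname{Var}[f(\mathrm X)\mid \mathrm X\in t],\qquad \|g\|_t^2=\mathbb E[g(\mathrm X)^2\mid \mathrm X\in t].$$

Let $\mathrm X^{(-k)}$ denote all features except the $k$-th. The Influence of feature $k$ is

$$\mathrm{Inf}_k(t)=\mathbb E\big[\operatorname{Var}[f(\mathrm X)\mid \mathrm X^{(-k)},\mathrm X\in t]\ \big|\ \mathrm X\in t\big].$$

For independent features this is Definition 5 of Zheng et al. (2026). Cutting feature $k$ at $s$ produces children $t_L,t_R$ and has gain

$$\delta(t,k,s)=\mathrm{Inf}_k(t)-\frac{p_{t_L}}{p_t}\mathrm{Inf}_k(t_L)-\frac{p_{t_R}}{p_t}\mathrm{Inf}_k(t_R).$$

We write $q_k(t)=\sup_s\sqrt{\delta(t,k,s)}$ and $q(t)=\max_k q_k(t)$.

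**Tree:** Fix $\kappa\in(0,1]$. A tree is *greedy* if the cut at every internal node satisfies $\delta(t,k,s)\ge\kappa\, q(t)^2>0$. InfCART corresponds to $\kappa=1$, and smaller $\kappa$ allows inexact maximization. A finite tree $T$ has $|T|$ leaves and predicts the mean of $f$ on each. Its error is

$$\mathcal E(T)=\sum_{t\in\mathrm{leaves}(T)}p_tV(t).$$

Let $T_\infty$ be any greedy tree, usually infinite, in which every node with $q(t)>0$ is cut. We write $T_K$ for its truncation at depth $K$. We write $T^\varepsilon$ for its pruning at the first nodes with $V(t)\le\varepsilon^2$.

We work under two assumptions. Fix $\alpha>0$, and put $r=\lceil\alpha\rceil-1$ and $\beta=\min\{\alpha,1\}$.

**Assumption 1** The target belongs to the class $\mathcal H^\alpha$ of functions whose restriction $g$ to every axis-parallel segment is $r$ times differentiable, with $|g^{(i)}|\le1$ for $1\le i\le r$ and $|g^{(r)}(u)-g^{(r)}(u')|\le|u-u'|^{\alpha-r}$.

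**Assumption 2** There is $\Lambda\ge1$ such that $p(\mathrm x)\le\Lambda p(\mathrm x')$ for all $\mathrm x,\mathrm x'\in\mathcal X$.

Both assumptions are in force throughout. The class $\mathcal H^\alpha$ contains the usual unit Hölder ball, and Assumption 2 allows dependent features. Positive constants $c,C$ depend only on $(\alpha,d,\Lambda,\kappa)$ and may change between occurrences. To an accuracy $\varepsilon\in(0,1]$ we attach two scales,

$$\rho=\varepsilon^{1+1/\alpha}\qquad\text{and}\qquad h=\rho^{2/(2\alpha+1)}\le\varepsilon^{1/\alpha}.\tag{1}$$

## 4 Difference Between Influence and Its Gain

This section collects the facts about a single cut on which the upper bounds rest. It then gives targets on which greedy cuts are wasteful.

### 4.1 Roadmap for Bounding the Size

We count leaves by bounding their volumes from below. The starting point is that a cell with large error has an influential feature.

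**Lemma 1** *For every box $t$ and feature $k$,*

$$q_k(t)^2\le \mathrm{Inf}_k(t)\le\min\{V(t),\ell_k(t)^{2\beta}\}\qquad\text{and}\qquad V(t)\le\Lambda^2\sum_{j=1}^d\mathrm{Inf}_j(t).$$

*If $\alpha>1$, then also $\mathrm{Inf}_k(t)\le\Lambda\,\ell_k(t)^2\|\partial_kf\|_t^2$.*

It remains to show that an influential feature offers some gain, and that a cut with some gain cannot create an arbitrarily thin child.

### 4.2 Influence That a Single Cut Misses

The gain depends on partial integrals of the target, and oscillations can cancel in these integrals. Smoothness limits the cancellation through an inequality of Landau–Kolmogorov type.

**Lemma 2** *For every box $t$, with $q_k=q_k(t)$ and $\ell_k=\ell_k(t)$,*

$$\sqrt{\mathrm{Inf}_k(t)}\le C\Big(q_k+(q_k\ell_k)^{\frac{\alpha}{\alpha+1}}\Big).$$

*If $\alpha>1$, then also $\|\partial_kf\|_t\le C\big(q_k/\ell_k+(q_k\ell_k)^{\frac{\alpha-1}{\alpha+1}}\big)$.*

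In particular, $q(t)=0$ implies $V(t)=0$. We also obtain a substitute for SID that holds for every target in $\mathcal H^\alpha$.

**Lemma 3** *There is a constant $c_0\in(0,1]$ such that every box with $V(t)>\varepsilon^2$ satisfies at least one of the following:*

*(a) $q(t)\ge c_0\sqrt{V(t)}$;*

*(b) some feature $j$ has $q(t)\,\ell_j(t)\ge c_0\rho$ and $\ell_j(t)\ge\varepsilon^{1/\alpha}$.*

*In either case, $q(t)\ge c_0\rho$.*

### 4.3 Width of a Greedy Cut

**Lemma 4** *Suppose that a greedy tree cuts $t$ along feature $k$, and put $q=q(t)$ and $\ell=\ell_k(t)$. The $k$-th side of each child has length at least*

$$c\min\big\{\ell,\ (q^2\ell)^{1/(2\alpha+1)}\big\}.$$

*Consequently, this length is at least $c\min\{\ell,q^{1/\alpha}\}$ and at least $c\,q^{1/\beta}$.*

The reason is that the target is nearly polynomial on a very thin slice at the end of a cell. A cut that removes such a slice is then beaten by a cut further inside.

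### 4.4 Failure of Greedy Cuts

**Proposition 5** *Let $p$ be uniform. There are additive targets in $\mathcal H^\alpha$, bounded in absolute value by $d$, with the following properties.*

*(i) For one target $f_0$, every tree $T$, greedy or not, has $\mathcal E(T)\ge c|T|^{-2\beta/d}$.*

*(ii) For every sufficiently small $\varepsilon$, there is a target $f_\varepsilon$ for which every finite greedy tree with $\mathcal E(T)\le\varepsilon^2$ has depth at least $c/h$, has at least $c\rho^{-(d-1)/\beta}/h$ leaves, and has an internal node with $p_tq(t)^2\le C\rho^{2+(d-1)/\beta}$.*

In the last feature, $f_\varepsilon$ has an oscillation of amplitude about $\varepsilon$, placed away from the endpoints so that its gain is only about $\rho^2$. InfCART therefore refines the other features far more than necessary before it cuts the last one. It then meets a second, much weaker oscillation at the left endpoint. This oscillation contributes negligibly to the error, but it attracts about $1/h$ successive end cuts.

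## 5 Exact Rates for InfCART

### 5.1 Depth

**Theorem 6** *(Error at a given depth) Let $\theta=\alpha(2\alpha+1)/(\alpha+1)$. For every $K\ge1$,*

$$\mathcal E(T_K)\le CK^{-\theta}.$$

*For uniform $p$ and every $K\ge1$, there is an additive $f\in\mathcal H^\alpha$ for which every greedy tree of depth at most $K$ has error at least $cK^{-\theta}$.*

For Lipschitz targets the rate is $K^{-3/2}$. Inserting Lemma 2 into the usual level-by-level potential recursion gives only $K^{-\alpha}$. The improvement comes from Lemma 4, since even a cut that removes little error must use up some side length.

### 5.2 Size

Our main result determines the number of leaves.

**Theorem 7** *(Size at a given error) Let*

$$\sigma=\max\left\{\frac d\beta,\ \frac{\alpha+1}{\alpha}\left(\frac{d-1}{\beta}+\frac2{2\alpha+1}\right)\right\}.$$

*For every $\varepsilon\in(0,1]$, we have $\mathcal E(T^\varepsilon)\le\varepsilon^2$ and $|T^\varepsilon|\le C\varepsilon^{-\sigma}$. For uniform $p$ and every sufficiently small $\varepsilon$, there is an additive $f\in\mathcal H^\alpha$ for which every greedy tree with error at most $\varepsilon^2$ has at least $c\varepsilon^{-\sigma}$ leaves.*

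The tree $T^\varepsilon$ is built without knowledge of $\alpha$. Every pruning of a greedy tree is greedy, so the lower bound also covers optimal pruning.

**Corollary 8** *(Smoothness threshold) Let $p$ be uniform. In the worst case over $\mathcal H^\alpha$, the smallest tree with error at most $\varepsilon^2$ has $\Theta(\varepsilon^{-d/\beta})$ leaves. Pruned InfCART attains this order if and only if*

$$\alpha\ge d+\frac1{2\alpha+1},\qquad\text{that is,}\qquad \alpha\ge\alpha_d:=\frac{2d-1+\sqrt{(2d+1)^2+8}}4 .$$

The first values are $\alpha_1\approx1.28$, $\alpha_2\approx2.19$, and $\alpha_3\approx3.14$. Smoothness beyond $\alpha=1$ does not improve the order of an optimal piecewise-constant tree. It does help the greedy rule to find a good tree, and about $d$ derivatives are needed for this purpose.

### 5.3 Stopping at a Gain Threshold

Implementations often stop when the weighted gain $p_tq(t)^2$ falls below a threshold $\lambda$. To allow for estimation error, we say that a finite greedy tree is *stopped at level $\lambda$* if $p_tq(t)^2\ge\lambda/4$ at its internal nodes and $p_tq(t)^2\le4\lambda$ at its leaves.

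**Theorem 9** *(Error at a given threshold) Let*

$$\tau=\min\left\{\frac{2\beta}{2\beta+d},\ \frac{\alpha}{\alpha+1}\cdot\frac{2\beta}{2\beta+d-1}\right\}.$$

*Every greedy tree stopped at level $\lambda\in(0,1]$ satisfies $\mathcal E(T)+\lambda|T|\le C\lambda^\tau$. For uniform $p$ and every $\lambda\in(0,1]$, there is an additive $f\in\mathcal H^\alpha$ with $|f|\le d$ for which every such tree has $\mathcal E(T)\ge c\lambda^\tau$.*

The first entry of the minimum is the exponent achieved by optimal trees for $\mathcal E(T)+\lambda|T|$. It equals $\tau$ exactly when $\alpha\ge d+1$. Thus, for $\alpha_d\le\alpha<d+1$, the InfCART tree contains a pruning of optimal worst-case order, but stopping at level $\lambda$ can miss it.

### 5.4 Discussions

**Comparison with earlier bounds:** Table 1 compares bounds in terms of depth. For additive targets and independent features, the gain of InfCART equals the population gain of CART. In that setting, Theorems 6, 7, and 9 also hold for CART, lower bounds included.

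**Table 1** Error at depth $K$

| Rule | Features | Targets | Error |
|---|---|---|---|
| CART (Klusowski & Tian, 2024) | Arbitrary | Additive, bounded variation | $\mathcal O(1/K)$ |
| InfCART (Zheng et al., 2026) | Independent | Grid-aligned, $N$ pieces | $\mathcal O(N^3/K)$ |
| InfCART (Theorem 6) | Assumption 2 | Lipschitz | $\Theta(K^{-3/2})$ |
| InfCART (Theorem 6) | Assumption 2 | $\mathcal H^\alpha$ | $\Theta(K^{-\alpha(2\alpha+1)/(\alpha+1)})$ |

**Source of the loss:** Suppose that we instead bisect the feature of largest Influence. By Lemma 1, a box with $V(t)>\varepsilon^2$ is then cut only along a side of length at least $c\varepsilon^{1/\beta}$. This rule needs $\mathcal O(\varepsilon^{-d/\beta})$ leaves for every $\alpha$. Maximizing Influence and maximizing its gain coincide on binary features, but on real-valued features the resulting worst-case sizes differ polynomially whenever $\alpha<\alpha_d$.

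## 6 Applications to Learning from Data

We now observe $n\ge2$ independent copies of $(\mathrm X,Y)$, and $f(\mathrm x)=\mathbb E[Y\mid \mathrm X=\mathrm x]$.

### 6.1 Trees Fitted to a Smooth Estimate

Zheng et al. (2026) propose fitting a tree to a preliminary estimate of the target. Theorem 7 controls the size of that tree when the estimate is smooth.

**Corollary 10** *Let $\tilde f$ be any square-integrable estimate of $f$, and let $\hat f$ be its Lebesgue $L^2$ projection onto $\mathcal H^\alpha$. The tree $T^\varepsilon$ grown on $\hat f$ under the uniform distribution has at most $C\varepsilon^{-\sigma}$ leaves. Its squared $L^2(p)$ distance from $f$ is at most $C(\varepsilon^2+\|\tilde f-f\|_{\mathcal X}^2)$.*

For $\alpha\ge\alpha_d$, a budget of $N$ leaves therefore costs an additional error of order $N^{-2/d}$. By Proposition 5(i), no tree learner improves this order.

### 6.2 Ordinary CART on Additive Models

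Let $\hat p_t$ be the fraction of samples in $t$, and let $\bar Y_t$ be their mean response, with $\bar Y_t=0$ for an empty cell. The empirical gain of a cut is

$$\hat\Delta=\frac{\hat p_{t_L}\hat p_{t_R}}{\hat p_t}(\bar Y_{t_L}-\bar Y_{t_R})^2,$$

with $0/0=0$. CART with threshold $\lambda$ makes the best cut if its gain is at least $\lambda$, and otherwise predicts $\bar Y_t$.

**Theorem 11** *(Rate of CART without SID) Suppose in addition that the features are independent, $f$ is additive, and $|Y|\le M$. There is an absolute constant $A$ such that, for $AM^2d\log n/n\le\lambda\le1$, CART with threshold $\lambda$ returns an estimate $\hat f$ with*

$$\|\hat f-f\|_{\mathcal X}^2\le C\lambda^\tau$$

*with probability at least $1-1/n$. If $p$ is uniform and $M\ge d$, then for some additive $f\in\mathcal H^\alpha$ the error is at least $c\lambda^\tau$ with probability at least $1-1/n$.*

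For $\alpha\ge d+1$ and the smallest permitted $\lambda$, the rate is $(\log n/n)^{2/(d+2)}$. Up to the logarithm, this is the order that Tan et al. (2022) proved unavoidable for honest leaf-averaging trees, even with an oracle partition.

## 7 Limitations

The dimension is fixed, and we do not optimize the dependence of the constants on it. The hard target in Proposition 5(ii) depends on the accuracy, so the lower bounds describe the worst case over a class rather than a typical target.

The analysis concerns the variance criterion and Hölder targets. It covers smooth class probabilities, but not discontinuous label functions. For non-additive targets, Corollary 10 relies on a preliminary estimate, and we make no claim about the cost of projecting it.

## 8 Conclusions

InfCART converges at polynomial rates without a grid and without independent features. We determined its worst-case depth, size, and thresholded error up to constant factors. Its pruned trees have the optimal worst-case order of size exactly when $\alpha\ge d+1/(2\alpha+1)$, and stopping at a gain threshold is optimal in the penalized sense exactly when $\alpha\ge d+1$.

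## Appendix A: Proofs of Lemmas 1–4

Fix a box $t$ and a feature $k$, and let $I$ be the closure of the $k$-th side, of length $\ell$. Given $\mathrm X\in t$ and $\mathrm X^{(-k)}=z$, the law $\nu_z$ of $\mathrm X^{(k)}$ has a density on $I$ between $1/(\Lambda\ell)$ and $\Lambda/\ell$. Let $g_z$ be the restriction of $f$ to this line minus its $\nu_z$-mean. Put

$$F_z(s)=\int_{u<s}g_z\,d\nu_z,\qquad w_z(s)=\nu_z\{u<s\}.$$

In this appendix, $\|\cdot\|$ is the $L^2$ norm over $z$, conditionally on $\mathrm X\in t$. The law of total variance on each line gives

$$\delta(t,k,s)=\mathbb E_z\frac{F_z(s)^2}{w_z(s)(1-w_z(s))}.\tag{A1}$$

This expression is continuous in $s$ and tends to zero at the endpoints, so its supremum is attained. If $s$ is at distance $a$ from the left endpoint, then $a/(\Lambda\ell)\le w_z(s)\le\Lambda a/\ell$. Hence

$$\|F(s)\|^2\le\min\{1,\Lambda a/\ell\}\,q_k(t)^2.\tag{A2}$$

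If $a\le\ell/2$, then also $1-w_z(s)\ge1/(2\Lambda)$, and so

$$\|F(s)\|^2\ge\frac{a}{2\Lambda^2\ell}\,\delta(t,k,s).\tag{A3}$$

### Proof of Lemma 1

The definitions give $q_k^2\le\mathrm{Inf}_k\le V$. The variance on a line is at most the squared oscillation of $g_z$, which is at most $\ell^{2\beta}$. For $\alpha>1$, the squared oscillation is also at most $\ell\int_I(g_z')^2du\le\Lambda\ell^2\int(g_z')^2d\nu_z$.

Under the uniform law on $t$, the Efron–Stein inequality states that $V(t)\le\sum_j\mathrm{Inf}_j(t)$ (Boucheron et al., 2013, Theorem 3.1). Now $V(t)$ is the squared distance from $f$ to the constants, and $\mathrm{Inf}_j(t)$ is its squared distance to the functions of $\mathrm X^{(-j)}$. Passing between the uniform law and the law of $\mathrm X$ given $t$ changes each by a factor of at most $\Lambda$. □

### A Local Inequality

For a closed interval $J\subseteq I$ of length $b$, define

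$$S_z(J)=\sup_J|g_z|+b\sup_J|g_z'|,$$

where the second term is omitted if $\alpha\le1$.

**Lemma 12** *We have $\|S(J)\|\le C\big(\tfrac\ell b\sup_{s\in J}\|F(s)\|+b^\alpha\big)$.*

*Proof* Divide $J$ into $2r+1$ equal pieces with endpoints $s_0<\dots<s_{2r+1}$, and fix $z$. For $0\le i\le r$, continuity gives a point $u_i\in[s_{2i},s_{2i+1}]$ at which $g_z$ equals its $\nu_z$-average on that piece. Thus

$$|g_z(u_i)|\le\frac{(2r+1)\Lambda\ell}{b}\,|F_z(s_{2i+1})-F_z(s_{2i})|.$$

Let $P$ be the Taylor polynomial of $g_z$ of degree $r$ at $s_0$. On $J$ we have $|g_z-P|\le b^\alpha$, and also $|g_z'-P'|\le b^{\alpha-1}$ if $\alpha>1$. The $r+1$ points $u_i$ are at least $b/(2r+1)$ apart. Lagrange's interpolation formula therefore gives

$$\sup_J|P|+b\sup_J|P'|\le C\max_i|P(u_i)|.$$

It follows that $S_z(J)\le C\big(\frac\ell b\sum_i|F_z(s_i)|+b^\alpha\big)$. The points $s_i$ do not depend on $z$, so taking norms proves the claim. □

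### Proof of Lemma 2

Divide $I$ into equal intervals $J$ of length $b$. Since $\nu_z(J)\le\Lambda b/\ell$, both $\mathrm{Inf}_k(t)$ and, for $\alpha>1$, $b^2\|\partial_kf\|_t^2$ are at most $\sum_J(\Lambda b/\ell)\|S(J)\|^2$. By Lemma 12 and (A2), their square roots are at most

$$C\,(q_k\ell/b+b^\alpha).$$

Let $b_0=(q_k\ell)^{1/(\alpha+1)}$. If $b_0\ge\ell$, take $b=\ell$ and note that $\ell^\alpha\le q_k$. If $0<b_0<\ell$, take $b=\ell/\lceil\ell/b_0\rceil\in[b_0/2,b_0]$. If $b_0=0$, let $b\to0$. Each case gives the stated bounds. □

### Proof of Lemma 3

Write $V=V(t)$ and $q=q(t)$. By Lemmas 1 and 2, there are a constant $C_1\ge1$ and a feature $j$ with

$$\sqrt V\le C_1\big(q+(q\ell_j)^{\alpha/(\alpha+1)}\big).$$

Set $c_0=(2C_1)^{-1-1/\alpha}$. If (a) fails, then $C_1q\le\sqrt V/2$, and hence $q\ell_j\ge c_0(\sqrt V)^{1+1/\alpha}\ge c_0\rho$. Dividing the first of these inequalities by $q<c_0\sqrt V$ gives $\ell_j\ge(\sqrt V)^{1/\alpha}\ge\varepsilon^{1/\alpha}$. The last claim follows from $\ell_j\le1$ and $\rho\le\varepsilon$. □

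### Proof of Lemma 4

By symmetry, assume that the cut $s$ is at distance $a\le\ell/2$ from the left endpoint. Let $B\ge1$ be a constant chosen below. If $Ba>\ell$, we are done. Otherwise, let $J$ be the initial subinterval of $I$ of length $Ba$.

We have $|F_z(s)|\le(\Lambda a/\ell)S_z(J)$. Combining this with (A3) and $\delta(t,k,s)\ge\kappa q^2$ gives

$$\|S(J)\|\ge c'q\sqrt{\ell/a}.$$

On the other hand, Lemma 12 and (A2) give

$$\|S(J)\|\le C'\big(B^{-1/2}q\sqrt{\ell/a}+B^\alpha a^\alpha\big).$$

The constants $c',C'$ do not depend on $B$. Choose $B$ with $C'B^{-1/2}\le c'/2$. Then $a^{2\alpha+1}\ge cq^2\ell$, which proves the first claim.

The quantity $(q^2\ell)^{1/(2\alpha+1)}$ is a weighted geometric mean of $q^{1/\alpha}$ and $\ell$, so it is at least their minimum. Finally, Lemma 1 gives $\kappa q^2\le\ell^{2\beta}$ and $q\le1$. Both $\ell$ and $q^{1/\alpha}$ are therefore at least $cq^{1/\beta}$. □

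## Appendix B: Proof of Proposition 5

For an additive target under the uniform law, the gain along feature $k$ depends only on the $k$-th component and the $k$-th side.

### Step I: A Component With Large Gain on Every Interval

We construct a univariate $W\in\mathcal H^\alpha$ with $W(0)=0$ such that, on every interval of length $\ell$,

$$\text{both the variance and the best gain of }W\text{ are at least }c\ell^{2\beta}.\tag{B1}$$

For $\alpha\ge1$, take $W(u)=u$. Its variance is $\ell^2/12$, and its midpoint gain is $\ell^2/16$.

For $\alpha<1$, take an even integer $B$ with $B^{1-\alpha}\ge3$ and the classical Takagi-type series

$$W_0(u)=\sum_{i\ge0}B^{-i\alpha}\operatorname{dist}(B^iu,\mathbb Z).$$

Its increments are at most $\sum_i\min\{B^{-i\alpha},B^{i(1-\alpha)}|u-u'|\}\le C|u-u'|^\alpha$. Let $W=W_0/C$.

Given an interval of length $\ell$, take the least $i\ge0$ with $B^{-i}\le\ell$. Its closure contains two consecutive multiples of $B^{-i}/2$. Between these points, term $i$ changes by $B^{-i\alpha}/2$, the later terms do not change, and the earlier terms change by at most $B^{-i\alpha}/4$ in total. Thus $W$ oscillates by at least $c\ell^\alpha$.

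By Hölder continuity, $W$ then differs from any given constant by at least $c\ell^\alpha$ on a subinterval of length $c\ell$. This proves the variance bound in (B1), and Lemma 2 gives the gain bound.

Set $f_0(\mathrm x)=\sum_{k=1}^dW(\mathrm x^{(k)})$. Since $\max_k\ell_k(t)\ge p_t^{1/d}$, convexity gives

$$\mathcal E(T)\ge c\sum_{t\in\mathrm{leaves}(T)}p_t^{1+2\beta/d}\ge c|T|^{-2\beta/d}.$$

This proves (i).

### Step II: A Component With Two Oscillations

Fix a smooth $\psi$ supported in $(0,1)$, with $\max\psi=-\min\psi=a_0>0$ and $|\psi^{(i)}|\le1/2$ for $0\le i\le r+2$. Put $c_\psi=\frac14\int(\psi')^2$. Let $\xi$, and then $\zeta$, be the smallest numbers in $\{1/(4m):m\ge1\}$ such that

$$c_\psi\xi^{2\alpha}\ge2\varepsilon^2\qquad\text{and}\qquad\kappa\zeta^{2\alpha+1}>43\,\xi^{2\alpha+2}.$$

For small $\varepsilon$, we have $\xi=\Theta(\varepsilon^{1/\alpha})$, $\zeta=\Theta(h)$, and $\zeta\le\min\{\xi,\kappa/8\}$. Define

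$$G(u)=\zeta^{\alpha+1}\sum_{i=0}^{1/(4\zeta)-1}\psi\Big(\frac u\zeta-i\Big)+\xi^{\alpha+1}\sum_{i=0}^{1/(4\xi)-1}\psi\Big(\frac{u-1/2}{\xi}-i\Big).$$

The two sums are supported in $[0,1/4]$ and $[1/2,3/4]$. Let $g=G'$ and

$$f_\varepsilon(\mathrm x)=\sum_{k<d}W(\mathrm x^{(k)})+g(\mathrm x^{(d)}).$$

We have $|g^{(i)}|\le1/2$ for $0\le i\le r$. Within the interval of one bump, $g^{(r)}$ is $(\alpha-r)$-Hölder with constant $1/2$. It vanishes at the ends of these intervals and outside them. Hence $f_\varepsilon\in\mathcal H^\alpha$ and $|f_\varepsilon|\le d$. Moreover,

$$\int_{1/2}^{3/4}g=0\qquad\text{and}\qquad\int_{1/2}^{3/4}g^2=c_\psi\xi^{2\alpha}\ge2\varepsilon^2.\tag{B2}$$

Consider a box whose last side is $[u,1]$ with $0\le u\le1/8$. By (A1), the gain of cutting this side at $s$ is

$$\delta_u(s)=\frac{\big(G(s)-\frac{1-s}{1-u}G(u)\big)^2}{(s-u)(1-s)}.$$

Let $H=a_0\zeta^{\alpha+1}$. The function $G$ takes both values $\pm H$ in $(u,u+\zeta]$. Choosing the sign opposite to that of $G(u)$ gives $\max_s\delta_u(s)\ge H^2/\zeta$. We also have the following upper bounds:

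- For $s\le1/2$, we have $\delta_u(s)\le8H^2/(s-u)$.
- For $1/2\le s\le3/4$, the denominator is at least $3/32$, so $\delta_u(s)\le43a_0^2\xi^{2\alpha+2}<\kappa H^2/\zeta$.
- For $s\ge3/4$, we have $G(s)=0$, so $\delta_u(s)\le H^2<\kappa H^2/\zeta$.

Every greedy cut of this side therefore satisfies

$$s-u\le8\zeta/\kappa.\tag{B3}$$

When $u=0$, the inequality $|G(s)|\le\min\{H,s\zeta^\alpha\}$ on $[0,1/2]$ gives $\delta_0(s)\le2H\zeta^\alpha$ there. Thus $\max_s\delta_0(s)\le C\zeta^{2\alpha+1}\le C\rho^2$. Suppose that a greedy tree cuts the last feature at a node $v$ whose last side is $[0,1]$. Then greediness and (B1) give

$$q(v)\le C\rho\qquad\text{and}\qquad\ell_k(v)\le C\rho^{1/\beta}\quad\text{for all }k<d.\tag{B4}$$

### Step III: Counting the Leaves

Let $T$ be a finite greedy tree with $\mathcal E(T)\le\varepsilon^2$. For $z\in[0,1]^{d-1}$, let $[u(z),1]$ be the last side of the leaf containing $(z,1)$. When $d=1$, the space of $z$ is a single point of mass one.

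If $u(z)\le1/8$, the prediction is constant on $\{z\}\times[1/2,3/4]$. By (B2), the integrated squared error on that segment is at least $2\varepsilon^2$. Hence $Z=\{z:u(z)>1/8\}$ has measure at least $1/2$.

For $z\in Z$, (B3) shows that the path to $(z,1)$ contains at least $\kappa/(64\zeta)$ cuts of the last feature. This proves the depth bound. The first of these cuts occurs at a node $v$ satisfying (B4), so $p_vq(v)^2\le C\rho^{2+(d-1)/\beta}$.

The segment $\{z\}\times[0,1]$ meets at least $\kappa/(64\zeta)$ leaves, all contained in $v$. The projection of each onto $[0,1]^{d-1}$ has measure at most $C\rho^{(d-1)/\beta}$. Integrating over $Z$ gives

$$\frac{\kappa}{128\,\zeta}\le C\rho^{(d-1)/\beta}\,|T|,$$

which proves (ii). □

## Appendix C: Proofs of Theorems 6 and 7

By Lemma 3, every internal node of $T^\varepsilon$ has $q(t)\ge c_0\rho$. Each side of a node is either $[0,1]$ or was produced by the last cut of that feature. Lemma 4 therefore gives

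$$\ell_k(t)\ge c\rho^{1/\beta}\quad\text{for every node }t\text{ of }T^\varepsilon\text{ and every }k.\tag{C1}$$

### Proof of Theorem 6

Fix a path in $T^\varepsilon$ and a feature. By Lemma 4, applied to the child that leaves the path, each cut of this feature shortens its current side length $\ell$ by at least

$$c\min\{\ell,\ h\,\ell^{1/(2\alpha+1)}\}.$$

If the minimum is the first term, the side shrinks by a constant factor. By (C1), this happens at most $C\log(2/\rho)\le C/h$ times. Otherwise, concavity shows that $\ell^{2\alpha/(2\alpha+1)}$ decreases by at least $ch$. This also happens at most $C/h$ times.

Summing over features, $T^\varepsilon$ has depth at most $C/h=C\varepsilon^{-2/\theta}$. It is therefore finite. All its leaves have $V(t)\le\varepsilon^2$, so $\mathcal E(T^\varepsilon)\le\varepsilon^2$.

For $K\ge C$, choose $\varepsilon=(C/K)^{\theta/2}$. Then $T_K$ refines $T^\varepsilon$, which gives the upper bound. Smaller $K$ are covered by $V(\mathcal X)\le d^2$. For the lower bound, apply Proposition 5(ii) with $\varepsilon$ a sufficiently small constant multiple of $K^{-\theta/2}$. □

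### Proof of Theorem 7

By (1), we have $\varepsilon^{-\sigma}=\max\{\varepsilon^{-d/\beta},\rho^{-(d-1)/\beta}/h\}$. The lower bound thus follows from the two parts of Proposition 5. We prove the upper bound in three steps.

**Step I: Leaves with a long side.** We can fix a small constant $c_1\in(0,1]$ with the following properties at every internal node $t$ of $T^\varepsilon$.

- (P1) If Lemma 3(b) holds with feature $j$, then both children have $j$-th side at least $c_1h$.
- (P2) If $q(t)\ge c_0\varepsilon$ and feature $k$ is cut, then both children have $k$-th side at least $\min\{c\,\ell_k(t),c_1h\}$. If also $\alpha\le1$, this side is at least $c_1h$.

For (P1), a side that is not cut keeps its length $\ell_j\ge\varepsilon^{1/\alpha}\ge h$. If it is cut, apply Lemma 4 with $q^2\ell_j\ge(q\ell_j)^2\ge c_0^2\rho^2$. Property (P2) follows from the last two bounds of Lemma 4.

Call a leaf *long* if one of its sides is at least $c_1h$. By (C1), a long leaf has volume at least $c\rho^{(d-1)/\beta}h$. There are therefore at most $C\rho^{-(d-1)/\beta}/h$ long leaves.

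If $\alpha\le1$, applying Lemma 3 to the parent shows that every leaf is long, and we are done. Assume from now on that $\alpha>1$, so that $\beta=1$.

**Step II: Geometry of the other leaves.** Call an internal node *weak* if $q(t)<c_0\varepsilon$. Every weak node satisfies Lemma 3(b). A leaf without weak ancestors has all sides at least $c\varepsilon$ by Lemma 4, so there are at most $C\varepsilon^{-d}$ such leaves.

Now let $t^\circ$ be a leaf that is not long and has a weak ancestor. Let $t$ be its last weak ancestor, and let $j$ be a feature given by Lemma 3(b) at $t$. By (P1), feature $j$ must be cut again strictly below $t$ on the path to $t^\circ$.

Let $t'$ be the last node on this path that cuts $j$. It is not weak, and $t^\circ$ is not long, so (P2) gives $\ell_j(t^\circ)\ge c\,\ell_j(t')$. By greediness and Lemma 1,

$$\kappa c_0^2\varepsilon^2\le\mathrm{Inf}_j(t')\le\Lambda\,\ell_j(t')^2\|\partial_jf\|_{t'}^2.$$

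Choose $y\in\{c_0\varepsilon2^{-i}:i\ge0\}$ such that the minimum of $q$ over the proper ancestors of $t^\circ$ lies in $[y/2,y)$. Then $y>c_0\rho$, and every side of $t^\circ$ is at least $cy$ by Lemma 4. Using this bound for the sides other than $j$, we obtain

$$\frac1{p_{t^\circ}}\le\frac{C}{\varepsilon\,y^{d-1}}\,\|\partial_jf\|_{t'}.\tag{C2}$$

Let $v$ be the first ancestor of $t^\circ$ with $q(v)<y$. It is weak, so $v\supseteq t\supset t'$ and $\ell_j(v)\ge\varepsilon^{1/\alpha}$. Lemma 2 gives

$$\|\partial_jf\|_v\le C\Big(y\varepsilon^{-1/\alpha}+y^{\frac{\alpha-1}{\alpha+1}}\Big)\le Cy^{\frac{\alpha-1}{\alpha+1}},\tag{C3}$$

where we used $y^{2/(\alpha+1)}\le\varepsilon^{2/(\alpha+1)}\le\varepsilon^{1/\alpha}$. Assign the triple $(y,v,j)$ to $t^\circ$.

**Step III: Counting by a maximal inequality.** Fix an assigned triple. For $\mathrm x\in v$, let $D(\mathrm x)$ be the maximum of $\|\partial_jf\|_{t''}$ over the nodes $t''$ of $T^\varepsilon$ with $\mathrm x\in t''\subseteq v$.

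Given $\mathrm X\in v$, the squares of these quantities along the path of $\mathrm X$ form a nonnegative martingale with mean $\|\partial_jf\|_v^2$. Doob's maximal inequality gives $\Pr[D(\mathrm X)>a\mid \mathrm X\in v]\le\min\{1,\|\partial_jf\|_v^2/a^2\}$. Integrating over $a$ yields

$$\mathbb E[D(\mathrm X)\mid \mathrm X\in v]\le2\|\partial_jf\|_v.$$

By (C2) and (C3), the number of leaves assigned to the triple is

$$\sum_{t^\circ}\int_{t^\circ}\frac{p(\mathrm x)}{p_{t^\circ}}\,d\mathrm x\le\frac{C}{\varepsilon y^{d-1}}\int_vD(\mathrm x)p(\mathrm x)\,d\mathrm x\le\frac{Cp_v}{\varepsilon}\,y^{\frac{\alpha-1}{\alpha+1}-(d-1)}.$$

For fixed $y$, the nodes $v$ are disjoint, so their masses sum to at most one. There are at most $d$ choices of $j$. It remains to sum a geometric series over $c_0\rho<y\le c_0\varepsilon$.

For $d=1$, the exponent of $y$ is positive, and the total is at most $C/\varepsilon$. For $d\ge2$, it is negative, and the total is at most

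$$C\varepsilon^{-1}\rho^{\frac{\alpha-1}{\alpha+1}-(d-1)}=C\rho^{-(d-1)}\varepsilon^{-1/\alpha}\le C\rho^{-(d-1)}/h.$$

Adding the three kinds of leaves gives $|T^\varepsilon|\le C\varepsilon^{-\sigma}$. □

### Proof of Corollary 8

A regular grid of mesh at most $(\varepsilon/d)^{1/\beta}$ has error at most $\varepsilon^2$. Together with Proposition 5(i), this gives the optimal order.

For $\alpha\le1$, the second entry in the definition of $\sigma$ exceeds $d/\alpha$. For $\alpha\ge1$, it equals

$$d-1+\frac1\alpha\Big(d+\frac1{2\alpha+1}\Big).$$

This is at most $d$ exactly when $\alpha\ge d+1/(2\alpha+1)$. □

## Appendix D: Proof of Theorem 9

Define the potential

$$\Phi(T)=\sum_{t\in\mathrm{leaves}(T)}p_t\sum_{k=1}^d\mathrm{Inf}_k(t)\le d\,\mathcal E(T).$$

A cut along feature $k$ lowers the $k$-th part of $\Phi$ by $p_t\delta(t,k,s)$ and leaves the other parts unchanged. Every cut in a tree stopped at level $\lambda$ therefore lowers $\Phi$ by at least $\kappa\lambda/4$.

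**Upper bound.** Let $\varepsilon=C_2\lambda^{\tau/2}$, where $C_2\ge1$ is a large constant. If $\varepsilon>1$, then $\lambda$ is bounded below, and the claim follows from $\mathcal E(T)\le d^2$ and $|T|\le1+4d^3/(\kappa\lambda)$. Otherwise, the definition of $\tau$ gives

$$\lambda\le\varepsilon^{2+d/\beta}\qquad\text{and}\qquad C_2\lambda\le\rho^{2+(d-1)/\beta}.\tag{D1}$$

Extend $T$ to a tree $T_\infty$, and consider its pruning $T^\varepsilon$. Since $\rho^2/h=h^{2\alpha}\le\varepsilon^2$, Theorem 7 and (D1) yield $\lambda|T^\varepsilon|\le C\varepsilon^2$.

Every cut of $T$ that is absent from $T^\varepsilon$ lies inside a leaf of $T^\varepsilon$. Since $\Phi(T^\varepsilon)\le d\varepsilon^2$, there are at most $4d\varepsilon^2/(\kappa\lambda)$ such cuts. Hence $\lambda|T|\le C\varepsilon^2$.

The leaves of $T$ that are contained in leaves of $T^\varepsilon$ contribute at most $\varepsilon^2$ to the error. Any other leaf $t$ of $T$ is an internal node of $T^\varepsilon$. If it satisfied Lemma 3(b), then (C1) and (D1) would give

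$$p_tq(t)^2\ge c\rho^{(d-1)/\beta}\ell_j(t)\,q(t)^2\ge c\rho^{2+(d-1)/\beta}\ge cC_2\lambda,$$

with $c$ independent of $C_2$. For large $C_2$, this contradicts $p_tq(t)^2\le4\lambda$. Thus Lemma 3(a) holds, and $p_tV(t)\le4\lambda/c_0^2$. Summing gives

$$\mathcal E(T)\le\varepsilon^2+C\lambda|T^\varepsilon|\le C\lambda^\tau.$$

**Lower bound.** Suppose first that $\tau=2\beta/(2\beta+d)$, and take the target $f_0$. The upper bound gives $|T|\le C\lambda^{\tau-1}$. Proposition 5(i) then gives $\mathcal E(T)\ge c\lambda^{2\beta(1-\tau)/d}=c\lambda^\tau$.

Otherwise, take $f_\varepsilon$ with $\varepsilon$ a small constant multiple of $\lambda^{\tau/2}$. By Proposition 5(ii), a greedy tree with error at most $\varepsilon^2$ has an internal node with $p_tq(t)^2\le C\rho^{2+(d-1)/\beta}<\lambda/4$. Such a tree is not stopped at level $\lambda$. □

## Appendix E: Learning from Data

### Proof of Corollary 10

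The class $\mathcal H^\alpha$ is convex. It is also closed in $L^2$, because equicontinuity turns $L^2$ convergence into uniform convergence, which preserves the Hölder bounds on each line. Projection therefore does not increase the Lebesgue $L^2$ distance to $f$. Apply Theorem 7 to $\hat f$, and then use the triangle inequality and Assumption 2. □

### Proof of Theorem 11

We use the following consequence of the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of sets of VC dimension at most $m$, with probability at least $1-1/n$, every set $S$ in the class satisfies

$$\big|\sqrt{P_n(S)}-\sqrt{P(S)}\big|\le\omega:=A_0\sqrt{m\log n/n}.$$

Here $P_n$ is the empirical measure and $A_0$ is an absolute constant. Apply this with $m=2d+2$ to the sets $t\times(y,\infty)$, and work on the resulting event.

Write $\mu_t=\mathbb E[Y\mid \mathrm X\in t]$ and $\pi_t=\max\{p_t,\hat p_t\}$. For every $y$, the empirical and true masses of $t\times(y,\infty)$ differ by at most $2\omega\sqrt{\pi_t}$. In particular, $|\hat p_t-p_t|\le2\omega\sqrt{\pi_t}$. Integrating over $y\in[-M,M]$ gives

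$$|\hat p_t(\bar Y_t+M)-p_t(\mu_t+M)|\le4M\omega\sqrt{\pi_t}.$$

These two bounds imply

$$\sqrt{\pi_t}\,|\bar Y_t-\mu_t|\le8M\omega\quad\text{for every box }t.\tag{E1}$$

Let $\phi(a,b)=ab/\sqrt{a^2+b^2}$, with $\phi(0,0)=0$. By additivity and independence,

$$\sqrt{p_t\,\delta(t,k,s)}=\phi\big(\sqrt{p_{t_L}},\sqrt{p_{t_R}}\big)\,|\mu_{t_L}-\mu_{t_R}|.$$

The quantity $\sqrt{\hat\Delta}$ is the same expression with empirical masses and means. On nonnegative arguments, $\phi$ is $1$-Lipschitz in each variable and is at most their minimum. Hence (E1) gives, for every cut,

$$\Big|\sqrt{\hat\Delta}-\sqrt{p_t\,\delta(t,k,s)}\Big|\le4M\omega+16M\omega\le\sqrt\lambda/4,$$

provided that $A$ is large enough.

A cut made by CART maximizes $\hat\Delta$ and has $\hat\Delta\ge\lambda$. It therefore satisfies $\sqrt{p_t\delta}\ge\frac34\sqrt{\hat\Delta}$ and $\sqrt{p_t}\,q(t)\le\frac54\sqrt{\hat\Delta}$. At a leaf, $\sqrt{p_t}\,q(t)\le\frac54\sqrt\lambda$. The CART tree $T$ is thus greedy with $\kappa=9/25$ and is stopped at level $\lambda$. Finally, by (E1),

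$$\mathcal E(T)\le\|\hat f-f\|_{\mathcal X}^2=\mathcal E(T)+\sum_{t\in\mathrm{leaves}(T)}p_t(\bar Y_t-\mu_t)^2\le\mathcal E(T)+\lambda|T|.$$

Both claims now follow from Theorem 9. □
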